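\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{The Exact Filling Boundary of\\ Deep Polynomial Neural Networks with Two Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive dimension bound is the standard way to show that a polynomial
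neural network does not fill its ambient space. We prove that it is an equality
for networks with two inputs and sufficiently large activation degree, provided
that no hidden layer is too narrow or just short of saturation. The required
degree does not depend on the depth, the widths, or the number of outputs, and
the formula has no error term. For a large class of architectures, minimal
filling then reduces to a pair of explicit inequalities in the widths. In every
depth $L\geq5$, we construct exponentially many (in $L^2$) minimal filling
architectures, and as many architectures whose neurovariety is a hypersurface.
\end{abstract}

\section{Polynomial Neural Networks and the Filling Problem}

The functions computed by a network with a power activation sweep out an
algebraic variety, whose dimension measures the expressivity of the network
\cite{KTB,KLW}. For one hidden layer and one output, the Alexander--Hirschowitz
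theorem \cite{AH} gives this dimension, and hence the exact width at which the
variety becomes the whole space. In this article we prove a theorem of the same
precision for deep networks.

\begin{definition}
Fix an activation degree $r\geq2$ and an \emph{architecture}
$\bfd=(d_0,\dots,d_L)$. Weight matrices $W_i\in\RR^{d_i\times d_{i-1}}$ define
\[
z^{(1)}=W_1x,\qquad z^{(i+1)}=W_{i+1}\,(z^{(i)})^r,
\]
where powers are entrywise. The \emph{neurovariety} $\calV_\bfd$ is the Zariski
closure of the set of outputs $z^{(L)}$ in the space of $d_L$-tuples of forms of
degree $r^{L-1}$. The architecture is \emph{filling} if $\calV_\bfd$ is this
whole space. It is a \emph{minimal filling architecture} (MFA) if it is filling
and ceases to be so when any hidden width is decreased.
\end{definition}

Kileel, Trager, and Bruna conjectured that MFAs are unimodal
\cite[Conjecture~12]{KTB}. Dao and Rodriguez \cite{DR} disproved this with
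networks having $d_0=2$. They then asked for a systematic description of the
boundary between filling and non-filling architectures, for more MFAs with
$r>2$, and for an understanding of when $\calV_\bfd$ is a hypersurface. We
address these three questions for $d_0=2$, which we assume from now on.

The certificates in \cite{DR} have two halves. Filling is checked by computer,
one architecture at a time. Non-filling follows from the recursive bound
\cite[Proposition~17]{KTB}
\[
\dim\calV_{(d_0,\dots,d_L)}\leq
\dim\calV_{(d_0,\dots,d_k)}+\dim\calV_{(d_k,\dots,d_L)}-d_k .
\]
To apply it one layer at a time, put
\[
a_i=r^{i-1},\qquad N_i=d_i(a_i+1),\qquad p_i=d_{i-1}(d_i-1),
\]
so that $N_i$ is the ambient dimension of $\calV_i:=\calV_{(d_0,\dots,d_i)}$. Then
\begin{equation}\label{eq:upper}
\dim\calV_i\leq D_i,\qquad\text{where}\quad
D_1=N_1,\quad D_i=\min\{N_i,\;D_{i-1}+p_i\}.
\end{equation}

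The known exact dimension formulas apply to much narrower networks. The
dimension equals the parameter count when $r$ is large in terms of the widths
\cite{FRWY}, and $r\geq2d_i-1$ for all hidden layers suffices \cite{UBDC,MM}.
Non-increasing widths are treated in \cite{UBDC}. A filling architecture,
however, needs at least $r^{L-1}$ weights, so its largest width is exponential
in the depth. In the other direction, \cite[Theorem~10]{KTB} gives widths that
suffice for filling, without locating the boundary. We know of no earlier
explicit family of MFAs of unbounded depth with $r,d_0\geq2$.

\section{The Dimension Formula}

\begin{definition}\label{def:admissible}
Let $0<\eps<1/2$. An architecture $(2,d_1,\dots,d_L)$ with $L\geq4$ is
\emph{$\eps$-admissible} if
\begin{enumerate}[nosep,label=(\alph*)]
\item $d_1\geq r^{\eps}$, and $d_i\geq r^{1+\eps i}$ for $2\leq i<L$;
\item for $1\leq i<L$, neither $d_i/(r^i+1)$ nor $D_i/N_i$ lies in the open
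interval $(1-\eps,1)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
For every $0<\eps<1/2$ there is an $r_0(\eps)$ such that, for $r\geq r_0(\eps)$,
every $\eps$-admissible architecture satisfies
\[
\dim\calV_\bfd=D_L=\min_{1\leq k\leq L}
\Big(d_k(r^{k-1}+1)+\sum_{i=k+1}^{L}d_{i-1}(d_i-1)\Big).
\]
In particular, $\bfd$ is filling if and only if the minimum is attained at $k=L$.
\end{theorem}

\begin{remark}
There is no hypothesis on $d_L$ or on $D_L/N_L$. The theorem therefore applies
on the boundary itself, where the parameter count equals the ambient dimension
or misses it by one. Some hypotheses on the hidden layers are needed. A layer of
width two prevents filling in large depth \cite[Theorem~19]{KTB}. Also, if
$d_{L-1}=r^{L-1}$ and $d_L=r^{L-1}+1$, then the outputs are linearly dependent,
although $D_L=N_L$ as soon as $D_{L-1}>2d_{L-1}$.
\end{remark}

The proof follows the tangent space through the layers. Lemma~\ref{lem:packing}
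settles the cases in which the parameter count differs from the ambient
dimension by at least a small fraction. To close the remaining gap, we
specialize pairs of neurons so that some tangent directions collapse. By
Lemma~\ref{lem:pairing}, each pair either gets all of these directions back as
independent ones, or contributes more directions than it has parameters. Both
outcomes lead away from the critical count, and together the pairs lead far
enough for Lemma~\ref{lem:packing} to apply. The use of first-order information
at a special configuration is in the spirit of the differential Horace method
\cite{AH}.

\medskip
\noindent\emph{Conventions.} The dimension of $\calV_\bfd$ is a generic Jacobian
rank, so we work over $\CC$. In Sections~\ref{s:poly}--\ref{s:proof}, we fix
$\eps$, take $\bfd$ to be $\eps$-admissible, and take $r$ large in terms of
$\eps$. The symbols $O$, $\Omega$, and $o$ refer to $r\to\infty$ and are uniform
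in $\bfd$, $L$, and the layer. We set
\[
\gamma=\frac{\eps}{20},\qquad J=4\Big\lceil\frac2\eps\Big\rceil,\qquad
J_*=2\Big\lceil\frac{r}{\lceil r^{\eps/2}\rceil}\Big\rceil,\qquad
\delta=\frac{J_*+10}{r}.
\]
Thus $J\leq J_*$, $\delta\to0$, and $r\delta\to\infty$.

\section{Spaces of Polynomials in One Variable}\label{s:poly}

We identify binary forms of degree $a$ with the space $S_a$ of polynomials of
degree at most $a$ in $t$. For spaces of polynomials, $UV$ and $U^j$ denote
spans of products, while $U^{\oplus m}$ denotes tuples. We write $\spn z$ for
the span of the entries of a tuple $z$.

Let $a\geq1$. A subspace $B$ has \emph{order $\nu$ in $S_a$} if $B\subseteq S_a$
and $B^\nu=S_{\nu a}$. This is an open condition on a spanning tuple. Two
general elements $u,v$ of such a space are coprime, have degree $a$, and do not
vanish at $0$. Hence
\begin{equation}\label{eq:pencil}
uS_e+vS_e=S_{e+a}\qquad(e\geq a-1),
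\end{equation}
and so $B$ also has order $j$ for every $j\geq\nu$.

\subsection{Two transversality lemmas}

The first lemma is related to the rank bound of D'Angelo and Lebl for multiples
of a power of a Hermitian form \cite{DL}.

\begin{lemma}\label{lem:multiples}
Let $B$ have order $\nu$ in $S_a$, let $n\geq\nu$, and let $U\subseteq\CC[t]$ be
a finite-dimensional subspace. Suppose that $U$ contains a nonzero multiple of
$b^n$ for general $b\in B$. Then $U$ surjects onto $\CC[t]/(b^{n-\nu+1})$ for
general $b\in B$. In particular, $\dim U\geq(n-\nu+1)a$.
\end{lemma}

\begin{proof}
Write $b=\sum\xi_lb_l$, with a basis $(b_l)$ of $B$ and indeterminates $\xi_l$.
The $b_l$ have no common factor, so $b$ is irreducible in $\CC[\xi,t]$. By
hypothesis, the map $U\otimes\CC(\xi)\to\CC(\xi)[t]/(b^n)$ has a nonzero kernel.
Clearing denominators gives $F=b^mv\in U\otimes\CC[\xi]$ with $m\geq n$ and
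$b\nmid v$.

Let $j\leq m$ and $u_1,\dots,u_j\in B$. Differentiating $F$ with respect to
$\xi$ in these directions gives an element of $U\otimes\CC[\xi]$ congruent to
\[
\tfrac{m!}{(m-j)!}\;b^{m-j}\,u_1\cdots u_j\,v\pmod{b^{m-j+1}}.
\]
For general values of $\xi$, the polynomial $v$ is a unit modulo $b$. For
$j\geq\nu$, the products $u_1\cdots u_j$ span $\CC[t]/(b)$. So $U\cap(b^l)$
surjects onto $(b^l)/(b^{l+1})$ for $0\leq l\leq m-\nu$, which proves the claim.
\end{proof}

The second lemma combines the classical Wronskian argument for osculating flags
(see \cite{EH}) with a formula of the type found by Rado \cite{Rado}.

\begin{lemma}\label{lem:wronskian}
Let $U\subseteq Y$ be finite-dimensional vector spaces, and let
$\phi_1,\dots,\phi_m:S_{f+h-1}\to Y$ be linear. For general
$\pi_1,\dots,\pi_m\in S_h$,
\[
\dim\Big(U+\sum_{l}\phi_l(\pi_lS_{f-1})\Big)\geq
\min_{I\subseteq\{1,\dots,m\}}
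\Big[\dim\Big(U+\sum_{l\in I}\operatorname{im}\phi_l\Big)+f\,(m-|I|)\Big].
\]
\end{lemma}

\begin{proof}
First let $m=1$ and $U=0$, and put $n=\dim\ker\phi_1$. At a point $\tau$ where
the Wronskian of $\ker\phi_1$ is nonzero, this kernel maps isomorphically onto
$\CC[t]/((t-\tau)^n)$. It therefore meets $(t-\tau)^hS_{f-1}$ in dimension
$\max\{0,n-h\}$. So $\phi_1((t-\tau)^hS_{f-1})$ has dimension
$\min\{f,\operatorname{rank}\phi_1\}$.

In general, apply this to $\phi_m$ modulo $U+\sum_{l<m}\phi_l(\pi_lS_{f-1})$.
Then use induction on $m$, once for $U$ and once for
$U+\operatorname{im}\phi_m$.
\end{proof}

\subsection{Spaces that a few neurons can produce}

Let $e\in\{r-1,r\}$. A space $C$ has \emph{$e$-cost at most $n$ over $B$} if
$C\subseteq\spn\zeta$ for some limit $\zeta$ of tuples
$g\cdot(b_1^e,\dots,b_n^e)^T$, where $b_l\in B$ and $g$ is an $n\times n$
matrix. Cost is subadditive in $C$. We use the following fact.
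\begin{itemize}
\item[$(*)$] If $B$ is spanned by monomials, then the span of the $n$ lowest
monomials of $B^e$ has $e$-cost at most $n$. The same holds for the $n$ highest.
\end{itemize}
Indeed, the $e$th powers span $B^e$, so the span of some $n$ of them projects
isomorphically onto the $n$ lowest coefficients. Now substitute $\lambda t$ for
$t$ and let $\lambda\to0$. The highest monomials are symmetric.

Put $\rho_0=1$, $\rho_1=\lceil r^{\eps/2}\rceil$, and
$\rho_i=r^{\lceil\eps i/2\rceil}$ for $i\geq2$. Let $B_1=S_1$, and for $i\geq1$ let
\[
B_{i+1}=\spn{\,t^{ur^v},\ t^{r^i-ur^v}\ :\ 0\leq v<i,\ \
0\leq u\leq\min\{\rho_i,r^{i-v}\}\,}\subseteq S_{a_{i+1}}.
\]
Set $n_i=2i(\rho_i+1)\geq\dim B_{i+1}$. By Definition~\ref{def:admissible}(a),
we have $n_i=o(d_l)$ whenever $i\leq l<L$.

\begin{lemma}\label{lem:standard}
\begin{enumerate}[nosep,label=(\arabic*)]
\item $B_i$ has order $J_*$ in $S_{a_i}$, and it has order $J$ if $i\geq3$.
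\item $B_{i+1}$ has $r$-cost at most $n_i$ over $B_i$.
\item Let $i\geq2$, $n\geq n_i$, and $e\in\{r-1,r\}$. For general
$b_1,\dots,b_n\in B_i$, the space $\spn{b_1^e,\dots,b_n^e}$ has order $J$ in
$S_{ea_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a set of exponents in $[0,a]$ that contains $0$ and is symmetric about
$a/2$. If every integer in $[0,a]$ is a sum of $s$ of them, then their monomials
span a space of order $2s$. To see this, divide an integer in $[0,sa]$ by $a$
with remainder, and use symmetry on $[sa,2sa]$.

(1) For $B_1$ take $s=1$, and for $B_2$ take $s=\lceil r/\rho_1\rceil$. For
$B_{i+1}$ with $i\geq2$, expansion in base $\rho_i$ allows $s=\lceil2/\eps\rceil$.

(2) For $0\leq v<i$, let $\ell_v=\min\{\rho_{i-1},r^{i-1-v}\}$. Then $B_i$
contains $\spn{t^{ur^v}:u\leq\ell_v}$ and its mirror image, and
$r\ell_v\geq\min\{\rho_i,r^{i-v}\}$. Apply $(*)$ to these $2i$ spaces.

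(3) By openness, it suffices to find a space of order $J$ with $e$-cost at most
$n_i$. For $e=r$ take $B_{i+1}$. For $e=r-1$, the argument of (2) gives the
exponents $ur^v$ with $u\leq\min\{\rho_i,(r-1)\ell_v\}$, and their mirror images
in $[0,(r-1)a_i]$. Each exponent $ur^v$ of $B_{i+1}$ is a sum of two of these,
so we may take $s=2\lceil2/\eps\rceil$.
\end{proof}

\begin{definition}
Let $A\subseteq S_a$ have dimension $k$, and put $h=\lfloor\gamma k\rfloor$ and
$M=\lfloor4Ja/(\gamma k)\rfloor$. We call $A$ \emph{prepared} if there are
integers $\sigma\geq1$, $f\geq h$, and $a'\geq(1-1/r)a$, and a space $B'$ of
order $J$ in $S_{a'}$, such that
\begin{enumerate}[nosep,label=(P\arabic*)]
\item $B'+t^\sigma B'+S_h\subseteq A$ and $f+h\leq a'$;
\item $\{v\in A:\theta v\in A\}=S_{f-1}$, where $\theta=t^{\sigma(r-1)}$;
\item $S_{(J+1)a}=\mu_1A+\dots+\mu_MA$, where each $\mu_l$ is a product of $J$
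elements of $A$.
\end{enumerate}
\end{definition}

Condition (P3) is a baby-step giant-step decomposition, as in \cite{PS}.

\begin{lemma}\label{lem:prepared}
Let $3\leq i<L$ and $a=a_i$. Then $S_a$ is prepared. If
$k=d_{i-1}\leq(1-\eps)(a+1)$, then for general
$\bfb=(b_1,\dots,b_h)\in B_{i-1}^{\oplus h}$ the space
\[
A(\bfb)=S_{k-3h-1}+\sum_{l=1}^h b_l^{r-1}\spn{1,t,b_l}
\]
has dimension $k$ and is prepared. It is a limit of $k$-dimensional spaces
$\spn{y_1^r,\dots,y_k^r}$ with all $y_l\in B_{i-1}$ and with $y_l=b_l$ for
$l\leq h$.
\end{lemma}

\begin{proof}
For $S_a$, take $\sigma=\lfloor a/(2r)\rfloor$, $B'=S_{a-\sigma}$,
$f=a+1-\sigma(r-1)$, and the products $1,t^a,\dots,t^{Ja}$. Since $a\geq r^2$,
we have $a/3\leq\sigma(r-1)\leq a/2$, and the conditions follow.

Now consider $A(\bfb)$, and put $Q_l=\spn{1,t,b_l}$. Since $t^2\in B_{i-1}$, the
orders of vanishing of $Q_l$ at $0$ are $0,1,2$. So $Q_l+t^{r-1}Q_l$ has
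dimension $6$. The summands of
\[
S_{k-3h+r-2}+\sum_{l=1}^h b_l^{r-1}\big(Q_l\oplus t^{r-1}Q_l\big)
\]
have total dimension $k+3h+r-1<(r-J_*)a_{i-1}$. Applying
Lemma~\ref{lem:multiples} to $b_1,b_2,\dots$ in turn shows that the sum is
direct. Hence $\dim A(\bfb)=k$, and (P2) holds with $\sigma=1$ and
$f=k-3h-r+1$. We have $f\geq h$ because $r=o(k)$. By
Lemma~\ref{lem:standard}(3), condition (P1) holds with
$B'=\spn{b_1^{r-1},\dots,b_h^{r-1}}$ and $a'=(r-1)a_{i-1}$.

For (P3), let $h'=\lfloor h/2\rfloor$, and let $e$ run over $Ja$ and the
multiples of $h'$ in $[0,Ja]$. There are at most $M$ such $e$, each $t^e$ is a
product of $J$ monomials of $B_i$, and
\[
\sum_e t^e\big(S_{h'}+t^{a-h'}S_{h'}\big)=S_{(J+1)a}.
\]
The space $S_{h'}$ lies in $A(\bfb)$. The space $B_i+t^{a-h'}S_{h'}$ has
$r$-cost at most $n_{i-1}+h'+1\leq h$ over $B_{i-1}$, so its elements can be
simultaneously approximated by elements of
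$\spn{b_1^r,\dots,b_h^r}\subseteq A(\bfb)$. Spanning is an open condition. Thus
(P3) holds for some $\bfb$, and hence for general $\bfb$.

Finally, $b_l^{r-1}Q_l$ is the limit of
$\spn{b_l^r,(b_l+\lambda)^r,(b_l+\lambda t)^r}$ as $\lambda\to0$, and $(*)$
produces $S_{k-3h-1}$ from $k-3h$ further powers.
\end{proof}

\section{Following the Tangent Space through a Layer}

Fix $K\leq L$. This section develops tools for bounding $\dim\calV_K$ from below.

\subsection{States and layouts}

\begin{definition}
A \emph{state} at layer $i\leq K$ is a pair $(z,\calH)$ consisting of a tuple
$z\in S_{a_i}^{\oplus d_i}$ and a subspace $\calH\subseteq S_{a_i}^{\oplus d_i}$.
For $g\in\mathrm{GL}_{d_i}$ and $W\in\CC^{d_{i+1}\times d_i}$, its
\emph{successor} is
\[
\Big(Wy^r,\ \ W(y^{r-1}\cdot g\calH)+\spn{y^r}^{\oplus d_{i+1}}\Big),
\qquad y=gz,
\]
with entrywise products. The \emph{rank} of a state is the largest dimension of
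the subspace in an iterated successor at layer $K$. A state has \emph{type
$(X,R)$} if $\dim\calH\geq X$ and its rank is at most $R$.
\end{definition}

We call $(z,\calH)$ a \emph{limit} of a sequence $(z_\nu,\calH_\nu)$ if
$z_\nu\to z$ and every vector of $\calH$ is a limit of vectors of $\calH_\nu$.
We use the same word for the subspaces alone. Two facts are used repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item If $\calV_j$ is filling, every state at layer $j$ has rank at most
$\dim\calV_K$. Indeed, by the chain rule, the subspace reached at layer $K$ lies
in the image of a differential of $(z^{(j)},W_{j+1},\dots,W_K)\mapsto z^{(K)}$.
\item Rank is $\mathrm{GL}_{d_i}$-invariant and does not increase on passing to
a successor or a limit. Moreover, if $(z,\calH)$ is a limit of states of type
$(X,R)$, then $\calH$ can be enlarged to give a state of type $(X,R)$. This
follows from semicontinuity of matrix rank and compactness of Grassmannians.
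\end{enumerate}

A state has \emph{reserve $c$} if the last $c$ entries of $z$ vanish and $\calH$
contains $0\oplus S_{a_i}^{\oplus c}$. It is \emph{normal} if
$\spn z\supseteq B_i$. We also need to keep track of neurons whose outgoing
weights are infinitesimal.

\begin{definition}
Let $a=a_i$. A \emph{layout} at layer $i$ consists of a \emph{bound part}
$(z,\calH)$, which is like a state but may have fewer coordinates, and a list of
\emph{packets}. Put $Z=\spn z$, and let $A$ be a space with
$Z\subseteq A\subseteq S_a$ and $\dim A=k$. Each packet has a parameter $b$ and
two subspaces $E,T\subseteq S_{ra}$, as in the table. Pairs are used only when
$A$ is prepared.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Packet & $b$ in & $E$ & $T$ & $\dim T$\\
\midrule
free single & $Z$ & $\spn{b^r}$ & $b^{r-1}S_a$ & $a+1$\\
$A$-single & $A$ & $\spn{b^r}$ & $b^{r-1}A$ & $k$\\
closed pair & $B'$ & $\spn{b^r,t^{\sigma r}b^r}$ & $b^{r-1}(A+\theta A)$ & $2k-f$\\
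open pair & $B'$ & $\spn{b^r,t^{\sigma r}b^r}$ &
  $b^{r-1}(A+\theta A)+b^{r-2}\theta S_{f+h-1}$ & $2k+h$\\
\bottomrule
\end{tabular}
\end{center}
An \emph{output} with $d'$ coordinates (by default $d'=d_{i+1}$) is a pair
\[
\Big(Wy^r,\ \ W(y^{r-1}\cdot g\calH)+\sum_l w_l\otimes T_l
+\big(\spn{y^r}+\textstyle\sum_lE_l\big)^{\oplus d'}\Big),\qquad y=gz,
\]
for some invertible $g$, matrix $W$, vectors $w_l\in\CC^{d'}$, and packet
parameters. Bound coordinates and singles count as one neuron each, and pairs
as two. The \emph{size} of the layout is $\dim\calH+\sum_l\dim T_l$. Its
\emph{count} is its size plus $d'-1$ times its number of neurons.
\end{definition}

The dimensions in the table are for general $b$. For a closed pair, use (P2).
For an open pair the displayed sum is direct, because $b$ is prime to $\theta$
and $\deg b=a'\geq f+h$. In every case $E$ and $T$ consist of multiples of
$b^{r-2}$. A state is a layout without packets, and its outputs are its
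successors.

\begin{enumerate}[label=(F\arabic*),start=3]
\item If the bound part has reserve $c$, we may replace its last $c$ coordinates
by $c$ free singles. The size is unchanged, and every new output is a limit of
old outputs. To see this, write the bound part as
$((z_0,0),\calH_0\oplus S_a^{\oplus c})$. The matrix
$\left(\begin{smallmatrix}g&0\\G&I\end{smallmatrix}\right)$ sends it to
$((gz_0,Gz_0),g\calH_0\oplus S_a^{\oplus c})$, and $Gz_0$ is an arbitrary element
of $Z^{\oplus c}$. Give these coordinates the outgoing weights $\lambda w_l$ and
let $\lambda\to0$.
\end{enumerate}

\subsection{Counts away from the ambient dimension}

In this subsection, we assume that $Z$ has order $J_*$ in $S_a$. A \emph{team}
consists of $2^J(J+1)$ free singles, or of $2^JM$ $A$-singles with $A$ prepared.
A \emph{full group} consists of $r$ free singles, or of $r$ teams of
$A$-singles.

\begin{lemma}\label{lem:teams}
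For a team and any $b\in Z$, the space $b^{r-1-J}S_{(J+1)a}$ is a limit of the
spaces $\sum_lT_l$. For a full group with general parameters,
$\sum_lT_l=S_{ra}$.
\end{lemma}

\begin{proof}
Let $u,v\in Z$ be general. By \eqref{eq:pencil},
$S_{(J+1)a}=\sum_{l=0}^Ju^lv^{J-l}S_a$. Use this decomposition for free singles
and (P3) for $A$-singles. To each product $u_1\cdots u_J$ in it, devote $2^J$
singles, with parameters $b+\lambda\sum_{l\in I}u_l$ for
$I\subseteq\{1,\dots,J\}$. The first claim follows from
\[
\sum_I(-1)^{J-|I|}\Big(b+\lambda\sum_{l\in I}u_l\Big)^{r-1}
=\tfrac{(r-1)!}{(r-1-J)!}\,\lambda^J\,b^{r-1-J}u_1\cdots u_J+O(\lambda^{J+1}).
\]
For $n<r$, the space $\spn{u,v}^n$ is spanned by the $n$th powers of $r$
elements of $\spn{u,v}$. The second claim now follows from
$\spn{u,v}^{r-1}S_a=\spn{u,v}^{r-1-J}S_{(J+1)a}=S_{ra}$ and openness.
\end{proof}

\begin{lemma}\label{lem:packing}
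Consider outputs with $d'$ coordinates, and let $N'=d'(ra+1)$.
\begin{enumerate}[nosep,label=(\arabic*)]
\item The subspace of a general output has dimension at least
$\min\{\mathrm{count},(1-\delta)N'\}$.
\item Suppose that $Z$ has order $J$, that the pairs contribute at most $N'/2$
to the count, and that the count is at least $(1+\delta)N'$ after $d'$ teams are
removed. Then this subspace has dimension $N'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a bound coordinate $l$, let
$H_l=\{v_l:v\in g\calH,\ v_1=\dots=v_{l-1}=0\}$. This space depends only on the
first $l$ rows of $g$, and $\sum_l\dim H_l=\dim\calH$. Treat the coordinate as a
packet with parameter $y_l\in Z$ and spaces $E_l=\spn{y_l^r}$ and
$T_l=y_l^{r-1}H_l$.

Assign each packet $l$ to an output coordinate $s(l)$. Take for $w_l$ the unit
vector $e_{s(l)}$, and for the $l$th column of $W$ the vector
$\lambda^le_{s(l)}$. Letting $\lambda\to0$ shows that
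\[
\bigoplus_{s=1}^{d'}U_s,\qquad U_s=\sum_lE_l+\sum_{s(l)=s}T_l,
\]
is a limit of output subspaces. It suffices to make this space large.

(1) Add the packets one at a time, starting with the pairs and taking the bound
coordinates in order. Choose each parameter to be general in $B'$ (for pairs) or
in $Z$ (otherwise), given the earlier choices. For a bound coordinate, this
means choosing a general row of $g$. Assign each packet to a coordinate for
which $\dim U_s$ is currently smallest.

Let $\Theta=(r-1-J_*)(1-1/r)a$. While all $\dim U_s<\Theta$,
Lemma~\ref{lem:multiples} shows that no $U_s$ contains a nonzero multiple of
$b^{r-2}$, where $b$ is the new parameter. So the assigned space grows by
$\dim(T+E)\leq3(a+1)$, and each other space grows by $\dim E$. The total
therefore grows by at least the contribution $\dim T+(d'-1)\dim E$ of the packet
to the count, with equality for pairs. Also, the numbers $\dim U_s$ stay within
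$3(a+1)$ of each other. Thus either the total reaches the count, or at some
moment one $\dim U_s$ first reaches $\Theta$. At that moment
\begin{equation}\label{eq:nearly}
\dim U_s\geq\Theta-3(a+1)\geq(1-\delta)(ra+1)\qquad\text{for all }s.
\end{equation}

(2) Run the same process without the $d'$ teams. The count exceeds $N'$, so
the moment \eqref{eq:nearly} occurs. All pairs have been placed by then, since
they contribute at most $N'/2$.

Call $U_s$ \emph{saturated} if it contains a nonzero multiple of $b^{r-2}$ for
general $b\in Z$. Assign each remaining packet to an unsaturated coordinate, as
long as there is one. Suppose that some $U_s$ never becomes saturated. Every
remaining packet enlarges it, so there are at most $\delta(ra+1)$ of them. Each
raises the total by at least $\dim T$, which is only $d'-1$ less than its
contribution to the count. The count is then at most
$N'+\delta(ra+1)(d'-1)<(1+\delta)N'$, a contradiction.

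Hence every $U_s$ becomes saturated. Lemma~\ref{lem:multiples} gives
$U_s+b^{r-1-J}S_{(J+1)a}=S_{ra}$ for general $b\in Z$. Assign one team to each
coordinate and apply Lemma~\ref{lem:teams}.
\end{proof}

\subsection{Pairing neurons}

The next lemma is the step that makes the dimension formula exact.

\begin{lemma}\label{lem:pairing}
Suppose that a layout contains $2m$ $A$-singles, with $A$ prepared, and that all
its outputs have rank at most $R$. For some $0\leq q\leq m$, replacing these
singles by $q$ closed pairs and $m-q$ open pairs gives a layout all of whose
outputs have rank at most $R-qf$. The size changes by $-qf+(m-q)h$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,m\}$, consider the layout in which the pairs in $I$ are
open and the others are closed. These $2^m$ layouts have the same parameters.
Fix general values of the parameters and of the matrices in all later layers.
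The outputs $(z',\calH_I)$ share the tuple $z'$. A state $(z',\calH')$ leads to a
subspace $\Lambda(\calH')+U_0$ at layer $K$, where the linear map $\Lambda$ and
the space $U_0$ do not depend on $\calH'$. By generality,
$R_I=\dim(\Lambda(\calH_I)+U_0)$ is the largest rank of any output of the layout
indexed by $I$.

Let $\pi_1,\dots,\pi_m\in S_h$. In the original layout, give the two singles of
the $l$th pair the same vector $w_l$ and the parameters $b_l+\lambda\pi_l$ and
$t^\sigma b_l$. These lie in $A$ by (P1). The two spaces $T$ have sum
$(b_l+\lambda\pi_l)^{r-1}A+b_l^{r-1}\theta A$. By (P2), for $v\in S_{f-1}$ this
sum contains
\[
\lambda^{-1}\big((b_l+\lambda\pi_l)^{r-1}-b_l^{r-1}\big)\theta v
\ \xrightarrow{\ \lambda\to0\ }\ (r-1)\,b_l^{r-2}\theta\,\pi_lv .
\]
So $\big(z',\ \calH_\emptyset+\sum_lw_l\otimes b_l^{r-2}\theta\pi_lS_{f-1}\big)$
is a limit of the original outputs and has rank at most $R$. Apply
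Lemma~\ref{lem:wronskian} with $U=\Lambda(\calH_\emptyset)+U_0$ and
$\phi_l(u)=\Lambda(w_l\otimes b_l^{r-2}\theta u)$. It gives an $I$ with
$R\geq R_I+f(m-|I|)$.
\end{proof}

\subsection{Passing to the next layer}

Call a family of layouts at layer $i$ \emph{regular} if the following hold. Each
member has $d_i$ neurons, at least $n_i$ of which are bound. Its space $Z$ has
order $J_*$ in $S_{a_i}$, and order $J$ if $i\geq3$. Every tuple of elements of
$B_i$ is a limit of tuples, each taken from the space $Z$ of some member. For
example, (F3) turns a normal state with reserve at most $d_i/10$ into a regular
family with one member.

\begin{lemma}\label{lem:normal}
Let $i+1<K$ and $c\leq d_{i+1}/10$. Suppose that each member of a regular family
at layer $i$ contains $c$ disjoint full groups, and that its general output has
a type from a fixed finite list. Then there is a normal state at layer $i+1$
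with reserve $c$ and with a type from the list.
\end{lemma}

\begin{proof}
Let $Y$ be the set of $\zeta\in S_{a_{i+1}}^{\oplus n_i}$ for which some state
$((\zeta,0),\calH)$ has reserve $c$ and a listed type. By (F2), $Y$ is closed and
stable under $\mathrm{GL}_{n_i}$, hence under all $n_i\times n_i$ matrices.

In a member of the family, let $W$ copy the first $n_i$ bound coordinates and
vanish elsewhere. Send the $c$ full groups to the last $c$ coordinates, one to
each. Take the other parameters to be general. By Lemma~\ref{lem:teams}, the
output has reserve $c$. Its tuple is $(y_1^r,\dots,y_{n_i}^r,0)$ with general
$y_l\in Z$, and it is a limit of general outputs. So
$(y_1^r,\dots,y_{n_i}^r)\in Y$. As $Y$ is closed, the same holds for all
$y_l\in B_i$. By Lemma~\ref{lem:standard}(2), some $\zeta\in Y$ has
$\spn\zeta\supseteq B_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $3\leq i<K$, $k=d_{i-1}\leq(1-\eps)(a_i+1)$, and
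$m=\lfloor\gamma d_i\rfloor$. Suppose that there is a normal state at layer
$i-1$ of type $(X,R)$ with reserve $c$, where
\[
c\leq d_{i-1}/10,\qquad \lfloor c/r\rfloor\leq d_i/10,\qquad
X+p_i\leq(1-\delta)(1-3\gamma)N_i .
\]
Then there is a regular family at layer $i$ in which each member has size at
least $X+p_i$, has $\lfloor c/r\rfloor$ free singles, has $3m$ $A$-singles for a
prepared space $A$ of dimension $k$, and has all outputs of rank at most $R$.
\end{lemma}

\begin{proof}
Let $d'=d_i-3m$. Consider triples $(A,z',\calH')$ with $A\subseteq S_{a_i}$ of
dimension $k$, $z'\in A^{\oplus d'}$, and $\calH'\subseteq S_{a_i}^{\oplus d'}$.
Each defines a layout with bound part $(z',\calH')$ and $3m$ $A$-singles. Call
the triple \emph{good} if $\dim\calH'\geq X+k(d'-1)$ and all outputs of this
layout have rank at most $R$. As in (F2), a limit of good triples, with $A$
converging in the Grassmannian, is good after $\calH'$ is enlarged.

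Let $(z,\calH)$ be the given state. Take a general successor $(z',\calH')$ with
$d'$ coordinates, and let $A=\spn{y^r}$, where $y=gz$. We claim that this triple
is good. We have $\dim A=k$, because the $r$th powers of elements of $\spn z$
span $S_{a_i}$. The bound on $\dim\calH'$ follows from (F3) and
Lemma~\ref{lem:packing}(1). Given $z''\in A^{\oplus3m}$, append rows to $W$ that
produce $z''$. The resulting successor has tuple $(z',z'')$ and rank at most
$R$. Its subspace projects onto $\calH'$ and contains $0\oplus A^{\oplus3m}$.
Give its last $3m$ coordinates the outgoing weights $\lambda w_l$ and let
$\lambda\to0$. This exhibits every output of the layout as a limit of states of
rank at most $R$, which proves the claim.

Now specialize the successor. Use the matrices of (F3), copy the first
$n=n_{i-1}$ coordinates, and send $\lfloor c/r\rfloor$ full groups of free
singles to the last coordinates, as in Lemma~\ref{lem:normal}. For general
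$y\in\spn z^{\oplus k}$, this gives a good triple
\[
\big(\spn{y^r},\ (y_1^r,\dots,y_n^r,0),\ \calH'\big)
\]
with reserve $\lfloor c/r\rfloor$. By Lemma~\ref{lem:prepared}, a further limit
gives, for general $\bfb$, a good triple with the same reserve, with
$A=A(\bfb)$, and with $z'=(b_1^r,\dots,b_n^r,0)$.

Apply (F3) to the layouts of these last triples. Their size is at least
$X+k(d'-1)+3mk=X+p_i$. As $\bfb$ varies they form a regular family, by
Lemma~\ref{lem:standard}(2) and (3).
\end{proof}

\section{Proof of the Dimension Formula}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $K$ that $V:=\dim\calV_K$ equals $D_K$. The case $K=1$
is clear, and $V\leq D_K$ by \eqref{eq:upper}. Write $N=N_K$.

\smallskip
\noindent\emph{Reductions.}
Lemma~\ref{lem:standard}(2) shows inductively that
$\calV_i\supseteq B_i^{\oplus d_i}$. The $r$th powers of elements of $B_{K-1}$
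span $S_{a_K}$, so $\calV_K$ is filling if $d_{K-1}>r^{K-1}$. We therefore
assume $d_{K-1}\leq r^{K-1}$.

Let $j<K$ be the largest index with $D_j=N_j$. By induction, $\calV_j$ is
filling. Put $x_i=N_j+p_{j+1}+\dots+p_i$, so that $x_i=D_i$ for $j\leq i<K$ and
$D_K=\min\{x_K,N\}$. Since $D_i\geq d_i$, the inequality $d_i>r^i$ would force
$D_{i+1}=N_{i+1}$. So admissibility gives
\begin{equation}\label{eq:slack}
d_i\leq(1-\eps)(r^i+1)\quad(j\leq i<K),\qquad
x_i\leq(1-\eps)N_i\quad(j<i<K).
\end{equation}

\smallskip
\noindent\emph{Choice of layers.}
Put $k_j=a_j+1$, $k_i=d_{i-1}$ for $i>j$, and $\omega_i=k_id_i$. Then
$x_i\leq\omega_j+\dots+\omega_i\leq2x_i$ for $i<K$. We choose a set $\calI$ of
layers to receive prepared spaces. If $x_K\leq(1-\delta)N$, take
$\calI=\emptyset$.

Otherwise $x_{K-1}\geq(\eps-\delta)N$, because $p_K\leq(1-\eps)N$. This forces
$K\geq4$. Indeed, for $K\in\{2,3\}$ the layer $K$ is hidden, and
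$N_{K-1}=O(r^{2K-3})=o(N_K)$. If $j\leq2$, the terms $\omega_i$ with $i\leq2$
have sum at most $2N_2=o(\omega_3)$. Hence the $\omega_i$ with
$\max\{j,3\}\leq i<K$ have sum at least $\eps N/2$. Let $\calI$ be the set of
even indices or the set of odd indices in this range, chosen so that
\begin{equation}\label{eq:heavy}
\sum_{i\in\calI}\omega_i\geq\eps N/4 .
\end{equation}

For $i\in\calI$, put $m_i=\lfloor\gamma d_i\rfloor$ and
$M_i=\lfloor4Ja_i/(\gamma k_i)\rfloor$. Define $c_j=0$ and
\[
c_{i+1}=\lfloor c_i/r\rfloor+
\begin{cases}\lfloor m_i/(r2^JM_i)\rfloor&i\in\calI,\\0&i\notin\calI.\end{cases}
\]
Multiply by $a_{i+1}=ra_i$ and sum. With $\kappa=\gamma^2/(2^{J+3}J)$, we obtain
\begin{equation}\label{eq:reserve}
\kappa\sum_{l\in\calI,\;l<i}\omega_l-4a_i\ \leq\ c_ia_i\ \leq\ 2\gamma x_i
\qquad(j\leq i<K).
\end{equation}
In particular, $c_i\leq4\gamma d_i\leq d_i/10$.

\smallskip
\noindent\emph{Construction.}
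For $i=j,\dots,K-1$, we construct a regular family of layouts at layer $i$. Each
member will have $c_i$ free singles, and at least $m_i$ $A$-singles if
$i\in\calI$, where $A$ is prepared of dimension $k_i$. It will also satisfy
\begin{equation}\label{eq:invariant}
\text{size}\geq x_i-\alpha+\beta,\qquad
\text{all outputs have rank at most }V-\alpha .
\end{equation}
Here $\alpha$ is the sum of the numbers $f$ over all closed pairs used so far in
constructing that member, and $\beta$ is the sum of the numbers $h$ over all
open pairs. A layer $l\in\calI$ will have at most $m_l$ pairs, so
$\beta\leq2\gamma^2x_i$. By \eqref{eq:slack},
\begin{equation}\label{eq:room}
x_i-\alpha+\beta\leq(1-\delta)(1-3\gamma)N_i\qquad(j<i<K).
\end{equation}

Suppose $i\notin\calI$. We produce a normal state of type
$(x_i-\alpha+\beta,V-\alpha)$ with reserve $c_i$, and then apply (F3). If $i=j$,
take $(z,S_{a_j}^{\oplus d_j})$ with $\spn z=B_j$ and use (F1). If $i>j$, each
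layout at layer $i-1$ contains $c_i$ disjoint full groups. Its general output
has the stated type by Lemma~\ref{lem:packing}(1) and \eqref{eq:room}. Only
finitely many values of $(\alpha,\beta)$ occur, so Lemma~\ref{lem:normal} gives
the state.

Suppose $i\in\calI$. If $i>j$, then $i-1\notin\calI$, and we apply
Lemma~\ref{lem:layer} to the normal state at layer $i-1$. If $i=j$, take
$A=S_{a_j}$, the bound part $(z,A^{\oplus(d_j-3m_j)})$ with $\spn z=B_j$, and
$3m_j$ $A$-singles. The outputs of this layout are limits of successors of
states at layer $j$, so they have rank at most $V$ by (F1). In both cases, if
$x_K<2N$, we then apply Lemma~\ref{lem:pairing} to $2m_i$ of the $A$-singles in
each member. This preserves \eqref{eq:invariant}. If $x_K\geq2N$, we form no
pairs.

\smallskip
\noindent\emph{The last layer.}
Take any layout constructed at layer $K-1$. Its count is at least
$X=x_K-\alpha+\beta$. The rank of a state at layer $K$ is the dimension of its
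subspace, so Lemma~\ref{lem:packing}(1) and \eqref{eq:invariant} give
\[
V\geq\min\{X,(1-\delta)N\}+\alpha\geq\min\{x_K,\ (1-\delta)N+\alpha\}.
\]
This proves $V\geq D_K$ if $x_K\leq(1-\delta)N$ or $\alpha\geq\delta N$. In the
remaining case, we verify the hypotheses of Lemma~\ref{lem:packing}(2). The
space $Z$ has order $J$, since $K\geq4$.

If $x_K\geq2N$, there are no pairs and $X\geq2N$. Otherwise \eqref{eq:heavy}
gives
$\alpha+\beta\geq\sum_{i\in\calI}m_i\lfloor\gamma k_i\rfloor\geq\gamma^2\eps N/5$,
and hence
\[
X=x_K+(\alpha+\beta)-2\alpha\geq(1-3\delta+\gamma^2\eps/5)N\geq(1+2\delta)N .
\]
In this case $\omega_{K-1}\leq4N$, so the pairs in layer $K-1$ contribute at most
$\gamma d_{K-1}(3k_{K-1}+2d_K)\leq14\gamma N\leq N/2$ to the count.

It remains to find the teams. Note that $N\geq rd_Ka_{K-1}$. If $K-1\in\calI$
and $\omega_{K-1}\geq\eps N/8$, the $A$-singles form at least
$\kappa\omega_{K-1}/a_{K-1}-1=\Omega(rd_K)$ teams. Otherwise \eqref{eq:heavy} and
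\eqref{eq:reserve} give $c_{K-1}=\Omega(rd_K)$, so the free singles form
$\Omega(rd_K)$ teams. Teams of one kind contribute equally to the count.
Removing $d_K$ of them therefore leaves a count of at least
$(1-O(1/r))X\geq(1+\delta)N$. Lemma~\ref{lem:packing}(2) now gives
$V\geq N\geq D_K$.
\end{proof}

\section{Minimal Filling Architectures and Hypersurfaces}

Let $P_i=2d_1+p_2+\dots+p_i$. Then
\[
P:=P_L=\sum_{i=1}^Ld_{i-1}d_i-\sum_{i=1}^{L-1}d_i
\]
is the number of weights modulo rescaling of the hidden neurons. Write $N=N_L$.
Call $\bfd$ \emph{$\eps$-subcritical} if $L\geq4$, if
Definition~\ref{def:admissible}(a) holds, and if
\[
d_i\leq(1-\eps)(r^i+1)\quad(1\leq i<L),\qquad
P_i\leq(1-\eps)N_i\quad(2\leq i<L).
\]

\begin{corollary}\label{cor:mfa}
Let $r$ be sufficiently large in terms of $\eps$, and let $\bfd$ be
$\eps$-subcritical. Then $\dim\calV_\bfd=\min\{P,N\}$. The neurovariety is a
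hypersurface if and only if $P=N-1$, and $\bfd$ is an MFA if and only if
\[
0\ \leq\ P-N\ <\ \min_{1\leq i<L}\,(d_{i-1}+d_{i+1}-1).
\]
\end{corollary}

\begin{proof}
We have $D_i=P_i$ for $i<L$. So $\bfd$ is $\eps$-admissible and
$D_L=\min\{P,N\}$. Decreasing a hidden width $d_i$ by one lowers $P$ by
$d_{i-1}+d_{i+1}-1$, and for large $r$ the result is $(\eps/2)$-subcritical.
Apply Theorem~\ref{thm:main} to $\bfd$ and to these $L-1$ architectures. Smaller
architectures need not be checked, since widening a hidden layer preserves
filling.
\end{proof}

\begin{corollary}\label{cor:many}
There is an absolute constant $r_1$ with the following property. Let
$r\geq r_1$, $L\geq5$, and $0\leq e\leq r^{L-1}/2$. Then at least
$r^{(L-3)(L-4)/4}$ architectures $(2,d_1,\dots,d_{L-1},1)$ satisfy
$\dim\calV_\bfd=P=N-e$. For $e=0$ they are MFAs, and for $e=1$ their
neurovarieties are hypersurfaces.
\end{corollary}

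\begin{proof}
Let $u_i=r^{(i+1)/2}/8$. For $i\leq L-4$, choose any integer
$d_i\in[u_i,2u_i]$. There are at least $r^{i/2}$ choices for each $i$, which
gives the stated number. Let $d_{L-2}$ be a prime in $[u_{L-3}/2,u_{L-3}]$.

As a function of $d_{L-3}$, the number $P_{L-2}$ is affine with slope
$d_{L-4}+d_{L-2}-1$. This slope is prime to $d_{L-2}$, because
$0<d_{L-4}-1<d_{L-2}$. So there is an integer
$d_{L-3}\in[u_{L-3},2u_{L-3}]$ with $P_{L-2}\equiv N-e\pmod{d_{L-2}}$. Setting
\[
d_{L-1}=1+\frac{N-e-P_{L-2}}{d_{L-2}}
\]
gives $P=N-e$.

We have $P_i\leq r^{i+1/2}$ for $i\leq L-2$, and hence
$3r^{L/2}\leq d_{L-1}\leq17r^{L/2}$. All the bounds on the widths therefore hold
with $\eps=1/10$. For $2\leq i<L$,
\[
P_i/N_i\leq P_{i-1}/N_i+d_{i-1}/r^{i-1}\leq r^{-1/2}+1/4 .
\]
So $\bfd$ is $(1/10)$-subcritical, and Corollary~\ref{cor:mfa} applies.
\end{proof}

Every MFA has $d_i\leq r^i+1$ in each hidden layer \cite[Appendix~C]{DR}. For
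$d_0=2$, $d_L=1$, and $r\geq r_1$, the number of MFAs of depth $L$ is therefore
$r^{\Theta(L^2)}$.

\begin{example}[Depth four]
For $L=4$ and $d_4=1$, we have $P=d_1+d_2(d_1+d_3-1)$. Let $r=4n^2$ with $n$
large, so that $N=64n^6+1$. The architectures
\[
(2,\ n^2+1,\ 8n^3-n,\ 8n^3-n^2+n,\ 1),\qquad
(2,\ n^2,\ 8n^3-n,\ 8n^3-n^2+n+1,\ 1)
\]
are $(1/10)$-subcritical, with $P=N$ and $P=N-1$, respectively. The first is an
MFA, and the second defines a hypersurface.
\end{example}

\begin{example}[Constant hidden width]
Let $\bfd=(2,w,\dots,w,1)$ have depth $L\geq4$, with $w\geq r^{1+\eps L}$ and
$r^{j-1}<w\leq(1-2\eps)r^j$ for some $j<L$. Then $D_i=N_i$ for $i\leq j$, and
$D_i/N_i\leq1-2\eps+2/r$ for $j<i<L$. For $r$ large in terms of $\eps$,
Theorem~\ref{thm:main} gives
\[
\dim\calV_\bfd=\min\big\{r^{L-1}+1,\ \ w(r^{j-1}+1)+(L-1-j)\,w(w-1)\big\}.
\]
Thus the theorem also computes the dimension when the early layers carry
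redundant weights.
\end{example}

\section{Conclusion}

For admissible architectures and large $r$, the recursive dimension bound is the
only obstruction to filling. In the subcritical range, finding MFAs and
hypersurfaces becomes a question about the values of one quadratic polynomial
in the widths.

The argument leaves several cases open. We have not computed $r_0(\eps)$, and
the proof does not reach small degrees such as $r=2$, where
Lemma~\ref{lem:multiples} gives little information. We do not know whether the
condition on $D_i/N_i$ in Definition~\ref{def:admissible} can be removed. For
three or more inputs, one would need a substitute for
Lemma~\ref{lem:wronskian}, which is special to one variable. Finally, each
hypersurface of Corollary~\ref{cor:many} is invariant under linear changes of
the inputs, so its equation is an invariant of binary forms of degree $r^{L-1}$.
The degrees of these invariants remain to be determined.

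\end{document}
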